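# Quadratic functionals and signal detection under spatial sparsity in inverse problems with noisy eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** A periodic signal is observed after convolution, in white noise of level $\epsilon$. The Fourier coefficients of the kernel have moduli of known order $j^{-a}$ and are observed at noise level $\sigma$. For Besov balls $B^s_{p,\infty}$ with $s>1/p-1/2$, we determine up to constants the minimax risk for estimating the squared $L^2$-norm when $p\le 1$, and the minimax rate of signal detection when $p<2$. Each result holds for all $\epsilon,\sigma\in(0,1)$ and all but at most two values of $s$. Unlike the rates over ellipsoids, these rates can depend on the product $\epsilon\sigma$, and attaining them can require frequencies at which every eigenvalue is smaller than its noise. The estimator removes its bias with sequentially chosen weights, which need no consistent estimate of any single eigenvalue.

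## 1. Introduction

### 1.1. Problem statement

We observe
$$X_j=\lambda_j\theta_j+\epsilon\xi_j,\qquad Y_j=\lambda_j+\sigma\eta_j,\qquad j\ge1. \tag{1.1}$$
Here the $\xi_j,\eta_j$ are independent standard complex Gaussian variables ($\mathbf E|\xi_j|^2=1$), and $\epsilon,\sigma\in(0,1)$ are known. This is periodic deconvolution with a calibration measurement: $\theta$ and $\lambda$ are the Fourier coefficients of a real centred signal and of the kernel. For given $a>0$ and $d>1$, the nuisance parameter $\lambda$ ranges over
$$\mathcal E=\{\lambda:\ d^{-1}j^{-a}\le|\lambda_j|\le d\,j^{-a}\text{ for all }j\}.$$
We ask two questions.

1. How accurately can $\mathfrak q(\theta)=\sum_j|\theta_j|^2$ be estimated?
2. How large must $\mathfrak q(\theta)$ be for the signal to be detectable?

Kroll [K19] answered both for ellipsoids, in the real version of (1.1). For Sobolev smoothness $s$, the root mean squared error is of order
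$$\epsilon\vee\sigma\vee\epsilon^{8s/(4s+4a+1)}\vee\sigma^{2s/a}, \tag{1.2}$$
and optimal detection does not use $Y$. The last term in (1.2) is the energy beyond the frequency $\sigma^{-1/a}$, where the eigenvalues fall below their noise. Sparse signals are left as an open problem in [K19].

In deconvolution the natural sparsity is spatial: the signal has a few jumps or peaks. Each such feature occupies many frequencies, so errors in the eigenvalues may average out. We determine how far this goes.

### 1.2. Related work

Estimation of $\theta$ over ellipsoids with noisy eigenvalues is studied in [CH05, JS13, DHPV12], and testing in [MS17, K19, SJ20]. The rates in these papers separate into a term in $\epsilon$ and a term in $\sigma$. Wavelet estimators of the signal over Besov balls are given in [CR07, B18] for noisy kernels and in [HR08] for noisy non-diagonal operators. Quadratic functionals with an estimated operator also arise in instrumental regression, where [BC21] treats Sobolev ellipsoids.

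When the operator is known, sparse classes are treated in [CL05, CCT17] for quadratic functionals and in [LS99, ISS12] for testing. We know of no earlier minimax result for either question that combines spatial sparsity with noisy eigenvalues.

Several of our tools have a history. Sample cloning is used as in [K19]. The pilot estimator selects among candidates by pairwise tests, as in [BBS17], and normalises residuals as in total least squares. A product of noise variances is familiar from many-instrument asymptotics [Be94]. Our weights are driven by a polynomial potential from online learning [CBL06], and sequential debiasing weights appear in another setting in [DMST18]. The thresholded test statistic is of the type used in [LS99, CCT17].

### 1.3. Organisation and main contributions

Put $s^*=s+1/2-1/p$ and assume $s^*>0$. The procedures are allowed to depend on the parameters of the classes.

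- For $p\le1$, $s^*\ne a$ and $2s^*\ne a-1/2$, we find the minimax risk for $\mathfrak q(\theta)$ up to constants (Sections 3 and 4). This includes signals of bounded variation. Apart from logarithms, which we also determine, the root risk is
$$\epsilon\vee\sigma\vee\epsilon^{\frac{2s^*}{s^*+a}}\vee(\epsilon\sigma)^{\frac{2s^*}{s^*+2a}}\vee\sigma^{\frac{2s^*}{a-1/2}}, \tag{1.3}$$
where the last term is absent if $a\le1/2$.
- If $s^*<a/2$, the product term dominates for a polynomial range of noise levels. In that range every estimator restricted to frequencies $j\lesssim\sigma^{-1/a}$ is polynomially suboptimal.
- The estimator (Section 2) performs a one-step correction although the weights $|\lambda_j|^{-2}$ that such a correction calls for cannot be estimated consistently.
- For all $p<2$, except at two values of $s$, we find the minimax rate of signal detection (Section 5). It depends on $\sigma$, and tests that ignore $Y$ can be polynomially suboptimal.

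Longer proofs are in the appendices.

## 2. Methodology

### 2.1. Notation

The letter $N$ runs over $1,2,4,\dots$. Constants $c,C$ and those implicit in $\lesssim,\asymp$ depend only on the classes, unless stated otherwise. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $\ell^2$ norm and inner product. For a finite sequence $u$, put
$$\check u(x)=\sum_j u_je^{2\pi ijx},\qquad |u|_r=\|\check u\|_{L^r[0,1]}.$$
Thus $|u|_2=\|u\|$ and $|u_j|\le|u|_1$. For $u\in\mathbb C^n$ and $0<p\le r\le\infty$, the Nikolskii and Marcinkiewicz–Zygmund inequalities [DL93, Ch. 4; LMN87] state that
$$|u|_r\le C_pn^{1/p-1/r}|u|_p,\qquad \frac1n\sum_{k=1}^n|\check u(k/n)|^p\le C_p|u|_p^p. \tag{2.1}$$

### 2.2. Smoothness classes and rates

Fix a smooth $\chi\ge0$, supported in $[1/2,2]$, with $\sum_N\chi(x/N)^2=1$ for $x\ge1$. Put $\theta^{(N)}_j=\chi(j/N)\theta_j$, so that $\mathfrak q(\theta)=\sum_N\|\theta^{(N)}\|^2$. For $0<p<2$ and $L>0$, let
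$$\Theta=\{\theta:\ |\theta^{(N)}|_p\le LN^{-s}\text{ for all }N\}.$$
This is a ball of the periodic Besov space $B^s_{p,\infty}$ [ST87, Ch. 3]. Throughout,
$$\kappa=1/p-1/2,\qquad s^*=s-\kappa>0.$$
By (2.1), $\|\theta^{(N)}\|^2\lesssim N^{-2s^*}$ on $\Theta$.

Write $[\delta]=\delta^2\log(e/\delta)$ and $\Lambda=\log(2N)$. The following quantities describe the rates.

| $i$ | $\rho_i(N)$ | $\psi_i$ |
|---|---|---|
| 1 | $\epsilon N^{s^*+a}\sqrt\Lambda$ | $[\epsilon]^{s^*/(s^*+a)}$ |
| 2 | $\sigma N^{a-1/2}\sqrt\Lambda$ | $[\sigma]^{s^*/(a-1/2)}$ |
| 3 | $\epsilon\sigma N^{s^*+2a}\sqrt\Lambda$ | $[\epsilon\sigma]^{s^*/(s^*+2a)}$ |
| 4 | $\epsilon^2N^{2s^*+2a+1/2}$ | $\epsilon^{8s^*/(4s^*+4a+1)}$ |
| 5 | $\sigma^2N^{2a-1/2}\sqrt\Lambda$ | $[\sigma^2]^{s^*/(2a-1/2)}$ |

We set $\psi_2=0$ if $a\le1/2$, and $\psi_5=0$ if $a\le1/4$. Otherwise $\psi_i$ is the order of $N^{-2s^*}$ at the level where $\rho_i$ reaches one. In particular, for every $K$ there is $c(K)>0$ such that
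$$N^{-2s^*}\le c(K)\psi_i\quad\Longrightarrow\quad\rho_i(N)\ge K. \tag{2.2}$$
The rate of estimation will be
$$\psi_{\epsilon,\sigma}=\epsilon\vee\sigma\vee\psi_1\vee\psi_2\vee\big(\psi_3\wedge(\psi_4\vee\psi_5)\big).$$
The last bracket lies between $(\epsilon\sigma)^{2s^*/(s^*+2a)}$ and $\psi_3$. Indeed, for $a>1/4$ this power is a weighted geometric mean of $\psi_4$ and $\sigma^{8s^*/(4a-1)}$, and for $a\le1/4$ it is at most $\psi_4$. Hence $\psi_{\epsilon,\sigma}$ agrees with (1.3) up to logarithms.

### 2.3. Reduction to dyadic blocks

Fix $N$ and put $n=2N$, $\epsilon_N=\epsilon N^a$ and $\sigma_N=\sigma N^a$. For $N/2<j<2N$, take $N^a\chi(j/N)X_j$ and $N^aY_j$, and add independent noise to the former to bring its variance to $\epsilon_N^2$. For the other $j\le n$, simulate observations with signal $0$ and eigenvalue $1$. We obtain the *block model*
$$X_j=\lambda_j\theta_j+\epsilon\xi_j,\quad Y_j=\lambda_j+\sigma\eta_j,\quad \mu_j:=|\lambda_j|^2\in[1/D,D],\quad 1\le j\le n, \tag{2.3}$$
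with $D=4^ad^2$. In statements about (2.3), $\theta$ stands for $\theta^{(N)}$, and $\epsilon,\sigma$ stand for $\epsilon_N,\sigma_N$, which may be large.

If $p\le1$, then (2.1) gives
$$\theta\in\mathcal K:=\{u\in\mathbb C^n:|u|_1\le b\},\qquad b=CN^{-s^*-1/2}.$$
The effective variance in the block is
$$v=\epsilon^2+\sigma^2b^2+\epsilon^2\sigma^2.$$

Sample cloning turns one Gaussian observation into $k$ independent copies with $k$ times the variance. For fixed $k$ this changes our bounds only by constants, so we assume that independent copies are available. Tests may be randomised. For estimators, the randomisation can be averaged out.

### 2.4. The sequentially weighted estimator

Put $r=2\log(2n)$, let $r'$ be the conjugate exponent, and let $\Phi(u)=|u|_r^2$. Gradients refer to the inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$. We use
$$\Phi(u+z)\le\Phi(u)+\operatorname{Re}\langle\nabla\Phi(u),z\rangle+r|z|_r^2,\qquad |u|_{r'}\le2|u|_1. \tag{2.4}$$
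The first inequality is the 2-smoothness of $L^r$, obtained by differentiating twice and applying Hölder's inequality. The second follows from $|u|_\infty\le n|u|_1$ and $n^{1/r}\le2$.

Take four independent copies of (2.3).

- The first gives a pilot estimator $t\in\mathcal K$ (Proposition 3.1).
- The second gives $\hat\mu_j$, the point of $[1/D,D]$ nearest to $|Y_j|^2$. With $\omega=1\wedge\sigma$ and $\gamma_j=\mathbf E[\mu_j/\hat\mu_j]\in[D^{-2},D^2]$, we have, for a constant $C_0=C_0(D)$,
$$\mathbf E(\mu_j/\hat\mu_j-1)^2\le C\omega^2,\qquad|1/\gamma_j-1|\le C_0\omega. \tag{2.5}$$
- The third gives $B_j=X_j$ if $\epsilon\le\sigma b$, and $B_j=t_jY_j$ otherwise.
- The fourth is denoted by $(X,Y)$.

Let $\zeta=b/\sqrt{nrv}$ if $nv>64rb^2$, and $\zeta=0$ otherwise. Let $e_j$ be the $j$th unit vector. Starting from $S_0=0$, define for $j=1,\dots,n$
$$\begin{aligned}
\phi_j&=\zeta\,(\nabla\Phi(S_{j-1}))_j,& w_j&=1-C_0\omega\operatorname{sgn}\operatorname{Re}(t_j\bar\phi_j),\\
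A_j&=w_jB_j/\hat\mu_j,& G_j&=A_j\bar Y_j-t_j,\\
S_j&=S_{j-1}+(G_j-\phi_j)e_j.
\end{aligned}$$
The estimator of $\|\theta\|^2$ is
$$\hat{\mathfrak q}=\|t\|^2+2\operatorname{Re}\sum_{j=1}^nA_j\overline{(X_j-t_jY_j)}. \tag{2.6}$$

An ideal one-step correction would have $w_j=1/\gamma_j$, which is unknown. By (2.5), however, we can force $w_j\gamma_j-1$ to have whichever sign we like. The recursion chooses the signs so that the accumulated errors are nearly orthogonal to all sparse directions at once.

## 3. Minimax upper bound

The next three propositions concern the block model with $\theta\in\mathcal K$. They hold for all $\epsilon,\sigma,b>0$, with constants depending only on $D$, and are proved in Appendix A.

**Proposition 3.1.** *There is an estimator $t\in\mathcal K$ with $\mathbf E\|t-\theta\|^2\le Cb\sqrt{nrv}$.*

**Proposition 3.2.** *With this pilot, the estimator (2.6) satisfies $\mathbf E\big|\hat{\mathfrak q}-\|\theta\|^2\big|\le Cb\sqrt{nrv}$.*

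A second estimator is needed only to get the exact logarithms.

**Proposition 3.3.** *If $\sigma\ge1$, there is an estimator $\tilde{\mathfrak q}$ with $\mathbf E\big|\tilde{\mathfrak q}-\|\theta\|^2\big|\le C\sqrt n\,(\epsilon^2+\epsilon b+\sigma^2b^2\sqrt r)$.*

We now return to (1.1).

**Theorem 3.4.** *Let $0<p\le1$, $s^*\ne a$ and $2s^*\ne a-1/2$. For all $\epsilon,\sigma\in(0,1)$ there is an estimator with*
$$\sup_{\theta\in\Theta}\sup_{\lambda\in\mathcal E}\mathbf E(\hat{\mathfrak q}-\mathfrak q(\theta))^2\le C\psi_{\epsilon,\sigma}^2.$$
*In the two excluded cases, the bound holds with $\psi_{\epsilon,\sigma}$ multiplied by $\log(e/(\epsilon\sigma))$.*

*Proof.* At each level use the estimator with the smallest bound among $0$ and those of Propositions 3.2 and 3.3. Since $\rho_3\le\rho_1$ when $\sigma_N\le1$, the mean absolute error at level $N$ is at most
$$CN^{-2s^*}\min\big\{1,\ \rho_1+\rho_2+\min(\rho_3,\rho_4+\rho_5)\big\}.$$
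Only finitely many levels use a nonzero estimator. With $\Sigma_i=\sum_NN^{-2s^*}(1\wedge\rho_i)$, the sum of the block estimators has mean absolute error at most
$$C\big\{\Sigma_1+\Sigma_2+\min(\Sigma_3,\Sigma_4+\Sigma_5)\big\}.$$
Splitting the geometric series where the minimum switches gives, for $\delta\in(0,1)$,
$$\sum_NN^{-2s^*}\big(1\wedge\delta N^\beta\sqrt\Lambda\big)\lesssim\begin{cases}[\delta]^{s^*/\beta},&\beta>2s^*,\\ \delta\log^{3/2}(e/\delta),&\beta=2s^*,\\ \delta,&\beta<2s^*.\end{cases}$$
Hence $\Sigma_1\lesssim\epsilon\vee\psi_1$ and $\Sigma_2\lesssim\sigma\vee\psi_2$, with one more logarithm in the excluded cases. In all cases $\Sigma_3\lesssim\sqrt{\epsilon\sigma}\vee\psi_3$, $\Sigma_4\lesssim\psi_4$ and $\Sigma_5\lesssim\sigma\vee\psi_5$. So the mean absolute error is $O(\psi_{\epsilon,\sigma})$.

Finally, apply this construction to five clones and take the median. By Markov's inequality, its error exceeds $x\psi_{\epsilon,\sigma}$ with probability at most $Cx^{-3}$. This bounds the second moment. ∎

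To see the new regime, let $\epsilon=\sigma^\gamma$. The product term in (1.3) strictly dominates if
$$1+\frac{s^*}{a}<\gamma<\min\Big\{\frac{s^*+a+1/2}{(a-1/2)_+},\ \frac a{s^*}-\frac12\Big\},$$
and this interval is nonempty exactly when $s^*<a/2$. In that interval $\psi_{\epsilon,\sigma}$ is polynomially smaller than $\sigma^{2s^*/a}$. An estimator restricted to $j\lesssim\sigma^{-1/a}$ cannot beat the latter order, since it misses a peak located above its cut-off.

For example, take signals of bounded variation ($p=s=1$) and a Laplace-type kernel ($a=2$). Up to logarithms the rate is
$$\epsilon^{2/5}\vee(\epsilon\sigma)^{2/9}\vee\sigma^{2/3}.$$
For the same $L^2$-smoothness, (1.2) gives $\epsilon^{4/11}\vee\sigma^{1/2}$.

## 4. Minimax lower bounds

In this section $0<p<2$. Put $\tau_N^2=\epsilon_N^2(1+\sigma_N^2)$ and
$$\mathcal R(x)=\inf_{T}\Big\{\sup_{\lambda\in\mathcal E}\mathbf P_{0,\lambda}(T=1)+\sup_{\theta\in\Theta,\ \|\theta\|\ge x,\ \lambda\in\mathcal E}\mathbf P_{\theta,\lambda}(T=0)\Big\},$$
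where the infimum is over all tests. Let $m=1\vee\lfloor c_0N\rfloor$, with $c_0\le1/2$ so small that $d^{-1/2}\le(j/N)^a\le d^{1/2}$ whenever $|j-N|<m$.

The first construction hides $M$ peaks behind random phases of the eigenvalues.

**Proposition 4.1.** *For $\delta\in(0,1)$ there is $c(\delta)>0$ with the following property. If $1\le M\le\sqrt m$ is an integer and*
$$x^2\le c(\delta)\min\big\{N^{-2s^*}M^{-2\kappa},\ \epsilon_N^2\sqrt N,\ M\tau_N^2\log(2+N/M^2)\big\},$$
*then $\mathcal R(x)\ge1-\delta$. For tests based on $X$ alone, the third term can be omitted.*

The second construction applies even where the presence of the signal is obvious.

**Proposition 4.2.** *There are constants $K,N_0,c>0$ with the following property. If $N\ge N_0$, and either $\rho_2(N)\ge K$ or $\rho_3(N)\wedge\rho_5(N)\ge K$, then every estimator has error at least $cN^{-2s^*}$ with probability at least $1/4$ for some $(\theta,\lambda)\in\Theta\times\mathcal E$.*

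Both propositions are proved in Appendix B.

**Theorem 4.3.** *For all $\epsilon,\sigma\in(0,1)$,*
$$\inf_{\tilde{\mathfrak q}}\sup_{\theta\in\Theta}\sup_{\lambda\in\mathcal E}\mathbf E(\tilde{\mathfrak q}-\mathfrak q(\theta))^2\ge c\,\psi_{\epsilon,\sigma}^2.$$

*Proof.* For the parametric terms, take $\theta$ supported on $j=1$ and a small constant $A>0$. Compare $(\theta_1,\lambda_1)=(A,1)$ with $(A(1+c\epsilon),1)$ and with $(A(1+c\sigma),(1+c\sigma)^{-1})$. The Kullback–Leibler divergences are bounded, so the two-point method gives the terms $\epsilon$ and $\sigma$.

An estimator of $\mathfrak q$ yields a test. Proposition 4.1 with $M=1$ therefore bounds the root risk below by
$$cN^{-2s^*}\min\{1,\rho_4,\rho_1^2+\rho_3^2\}$$
for every $N$. Since $\rho_4\gtrsim\rho_1^2$, (2.2) gives the terms $\psi_1$ and $\psi_3\wedge\psi_4$. Proposition 4.2 and (2.2) give $\psi_2$ and $\psi_3\wedge\psi_5$. In each case we take the smallest admissible $N$. ∎

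All hypotheses in these proofs occupy boundedly many dyadic blocks. Theorems 3.4 and 4.3 thus hold for balls of $B^s_{p,q}$ with any fine index $q$. With $p=s=1$, they also hold for balls of functions of bounded variation.

## 5. Application to testing problems

Define $\ell_N=\log\big(2+N(\tau_NN^{s^*})^{2p}\big)$ and
$$E_N=\min\big\{N^{-2s^*},\ \epsilon_N^2\sqrt N,\ N^{-ps^*}(\tau_N^2\ell_N)^{1-p/2}\big\},\qquad\varphi_{\epsilon,\sigma}^2=\max_NE_N.$$

**Theorem 5.1.** *Let $0<p<2$ and $s^*\notin\{2\kappa a,4\kappa a\}$. For every $\delta\in(0,1)$ there are $c(\delta),C(\delta)>0$ such that, for all $\epsilon,\sigma\in(0,1)$,*
$$\mathcal R(C(\delta)\varphi_{\epsilon,\sigma})\le\delta,\qquad\mathcal R(c(\delta)\varphi_{\epsilon,\sigma})\ge1-\delta.$$
*If $s^*<2\kappa a$, then $\varphi_{\epsilon,\sigma}^2\asymp\psi_1\vee(\psi_3\wedge\psi_4)$.*

The proof is in Appendix C. Up to logarithms, maximising over $N$ gives $\varphi_{\epsilon,\sigma}^2=\Psi_1\vee(\Psi_2\wedge\psi_4)$ with the following values.

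| Zone | $\Psi_1$ | $\Psi_2$ |
|---|---|---|
| $s^*<2\kappa a$ | $\epsilon^{\frac{2s^*}{s^*+a}}$ | $(\epsilon\sigma)^{\frac{2s^*}{s^*+2a}}$ |
| $2\kappa a<s^*<4\kappa a$ | $\epsilon^{\frac{8s^*+4\kappa}{4s^*+2\kappa+4a+1}}$ | $(\epsilon\sigma)^{\frac{2s^*}{s^*+2a}}$ |
| $s^*>4\kappa a$ | $\epsilon^{\frac{8s^*+4\kappa}{4s^*+2\kappa+4a+1}}$ | $\epsilon^2(\sigma^{2\kappa}/\epsilon)^{\frac{8a+2}{4s^*+2\kappa+4a+1-8a\kappa}}$ |

Here $\Psi_1$ is the rate for a known operator. By Proposition 4.1, tests that ignore $Y$ cannot improve on $\psi_4$, the rate for an ellipsoid of smoothness $s^*$. So sparsity can be exploited only through the calibration sample.

## 6. Conclusion and open questions

Under spatial sparsity, frequencies beyond $\sigma^{-1/a}$ remain informative, and the two noise levels act on them through their product. The following questions are not settled here.

- For the functional with $1<p<2$ we prove only a lower bound, and we do not claim that it is sharp.
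- We do not treat a nonzero reference point, and hence goodness-of-fit testing.
- Our procedures are not adaptive.
- The correction step is a single pass through the frequencies, but the pilot searches a net that can be exponentially large.

## Appendix A. Proofs for Section 3

### A.1. Proof of Proposition 3.1

If $nv\le64rb^2$, project $(X_j\bar Y_j/\hat\mu_j)_j$ onto the closed convex set $\mathcal K$. By (2.5), the risk is at most $Cnv\le8Cb\sqrt{nrv}$. If $rv\ge nb^2$, take $t=0$, since $\|\theta\|^2\le nb^2$. In the remaining case put $k=\lceil b\sqrt{n/(rv)}\rceil$. Then $k\le n$ and $k\asymp b\sqrt{n/(rv)}$.

*A net.* We use Maurey's sampling argument. Since $\theta_j=\int_0^1\check\theta(x)e^{-2\pi ijx}dx$, each $\theta\in\mathcal K$ is a mixture of $0$ and the vectors $(be^{2\pi i(y-jx)})_j$, $x,y\in[0,1]$. These have norm $b\sqrt n$, so some average of $k$ of them (allowing $0$) lies within $b\sqrt{n/k}$ of $\theta$. Round $x,y$ to a grid of mesh $n^{-2}$ and project the averages onto $\mathcal K$. This gives $\mathcal N\subset\mathcal K$ with
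$$\log|\mathcal N|\le Ckr,\qquad\min_{u\in\mathcal N}\|u-\theta\|^2\le Cnb^2/k.$$

*A test for one coordinate.* Drop the index $j$. For complex $u,z$ of modulus at most $b$, put
$$h(u)=\epsilon^2+\sigma^2|u|^2,\qquad\nu=\frac{h(u)}{h(u)+h(z)},\qquad c_1=\frac1{4D},$$
$$T(u,z)=\nu\big(|X-zY|^2-c_1|u-z|^2\big)-(1-\nu)\big(|X-uY|^2-c_1|u-z|^2\big).$$
This statistic is antisymmetric in $(u,z)$. We have $\mathbf E|X-zY|^2=\mu|\theta-z|^2+h(z)$ and $\nu h(z)=(1-\nu)h(u)$. Using $|\theta-z|^2\ge|u-z|^2/2-|\theta-u|^2$, we get
$$\mathbf ET(u,z)\ge\{\nu\mu/2+c_1(1-2\nu)\}|u-z|^2-\mu|\theta-u|^2\ge c_1|u-z|^2-D|\theta-u|^2.$$

The fluctuation $T-\mathbf ET$ is the sum of two terms. One is Gaussian with variance at most $Cv(|u-z|^2+|\theta-u|^2)$. The other is
$$\nu|\epsilon\xi-z\sigma\eta|^2-(1-\nu)|\epsilon\xi-u\sigma\eta|^2.$$
The matrix of this Hermitian form is $h(u)h(z)/(h(u)+h(z))$ times a difference of two rank-one projections. That difference has eigenvalues $\pm\epsilon\sigma|u-z|/\sqrt{h(u)h(z)}$. Hence the form is distributed as $\beta$ times the difference of two independent standard exponential variables, where
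$$\beta\le\epsilon\sigma|u-z|/2,\qquad\text{so}\qquad\beta\le v/2,\quad\beta^2\le v|u-z|^2.$$
Its moment generating function is $(1-x^2\beta^2)^{-1}$. By Cauchy–Schwarz, for $x=c/v$ with $c$ small enough,
$$\mathbf Ee^{-xT(u,z)}\le\exp\big\{-x\big(\tfrac{c_1}2|u-z|^2-2D|\theta-u|^2\big)\big\}. \tag{A.1}$$

*Selection.* For vectors $u,z$, let $T(u,z)$ be the sum over coordinates. By independence, (A.1) holds with norms. Let $t$ minimise $\max_{z\in\mathcal N}T(z,t)$ over $\mathcal N$. Let $u\in\mathcal N$ be nearest to $\theta$, and put
$$Z=\max_{z\in\mathcal N}\big\{\tfrac{c_1}2\|u-z\|^2-T(u,z)\big\}.$$
By (A.1) and Jensen's inequality, $\mathbf EZ\le2D\|\theta-u\|^2+Cv\log|\mathcal N|$. Moreover,
$$T(u,t)\le\max_zT(z,t)\le\max_zT(z,u)\le Z,$$
so $\frac{c_1}2\|u-t\|^2\le2Z$. Therefore $\mathbf E\|t-\theta\|^2\le C(nb^2/k+vkr)\le Cb\sqrt{nrv}$. ∎

### A.2. Proof of Proposition 3.2

Condition on $t$ and put $\Delta=\theta-t$, so that $|\Delta|_1\le2b$. Let $\mathbf E_j$ and $\operatorname{Var}_j$ condition also on the coordinates before $j$. These determine $\phi_j$ and $w_j$.

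*Moments.* We have $\mathbf E_jB_j=\lambda_j\vartheta_j$ with $\vartheta_j\in\{\theta_j,t_j\}$, and $\operatorname{Var}_jB_j\le\epsilon^2\wedge\sigma^2b^2$. By (2.5),
$$\bar\lambda_j\mathbf E_jA_j=w_j\gamma_j\vartheta_j,\qquad\operatorname{Var}_jA_j\le C\sigma^2b^2,\qquad\mathbf E_j|A_j|^2\le C\{b^2+(\epsilon^2\wedge\sigma^2b^2)\}.$$
Put $H_j=A_j\overline{(X_j-t_jY_j)}$ and
$$g_j=\mathbf E_jG_j=(w_j\gamma_j-1)t_j+w_j\gamma_j(\vartheta_j-t_j).$$
Then $\mathbf E_jH_j=(t_j+g_j)\bar\Delta_j$ and $|g_j|\le C(\sigma b+|\Delta_j|)$. As $A_j$ is conditionally independent of $(X_j,Y_j)$,
$$\operatorname{Var}_jG_j=\mu_j\operatorname{Var}_jA_j+\sigma^2\mathbf E_j|A_j|^2\le Cv,$$
$$\operatorname{Var}_jH_j\le\mu_j|\Delta_j|^2\operatorname{Var}_jA_j+(\epsilon^2+\sigma^2b^2)\mathbf E_j|A_j|^2\le Cb^2v.$$
In particular, $\mathbf E_j|G_j|^2\le C(v+|\Delta_j|^2)$.

*Decomposition.* We have
$$\hat{\mathfrak q}-\|\theta\|^2=2\operatorname{Re}\sum_j\big\{H_j-\mathbf E_jH_j-(G_j-g_j)\bar\Delta_j\big\}+2\operatorname{Re}\langle G,\Delta\rangle-\|\Delta\|^2.$$
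The sum is a martingale with second moment at most $Cnb^2v$. By Proposition 3.1, it remains to show that
$$\mathbf E|\langle G,\Delta\rangle|\le C\big(\|\Delta\|^2+b\sqrt{nrv}\big). \tag{A.2}$$
If $nv\le64rb^2$, Cauchy–Schwarz bounds the left side by $C(nv+\|\Delta\|^2)$, which suffices.

*Balancing.* Otherwise $0<\zeta r\le1/8$. By (2.5) and the choice of $w_j$,
$$(w_j\gamma_j-1)\operatorname{Re}(t_j\bar\phi_j)\le0.$$
Thus $\operatorname{Re}(g_j\bar\phi_j)\le C|\Delta_j||\phi_j|\le|\phi_j|^2/4+C|\Delta_j|^2$. Since $|e_j|_r=1$, (2.4) gives
$$\zeta\Phi(S_j)\le\zeta\Phi(S_{j-1})+\operatorname{Re}(G_j\bar\phi_j)-\tfrac34|\phi_j|^2+2\zeta r|G_j|^2.$$
Taking expectations and summing,
$$\zeta\,\mathbf E\Phi(S_n)+\tfrac12\mathbf E\|\phi\|^2\le C\|\Delta\|^2+C\zeta rnv.$$
Now $G=S_n+\phi$ and $|\Delta|_{r'}\le4b$. By the Parseval and Hölder inequalities,
$$|\langle G,\Delta\rangle|\le4b|S_n|_r+\|\phi\|\|\Delta\|\le\zeta\Phi(S_n)+\frac{4b^2}\zeta+\tfrac12\|\phi\|^2+\tfrac12\|\Delta\|^2.$$
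Since $\zeta rnv=b^2/\zeta=b\sqrt{nrv}$, this proves (A.2). ∎

### A.3. Proof of Proposition 3.3

Starting from $S_0=0$, define
$$w_j=D\,\mathbf 1\{\operatorname{Re}(\nabla\Phi(S_{j-1}))_j<0\},\quad G_j=w_j(|Y_j|^2-\sigma^2)-1,\quad S_j=S_{j-1}+G_je_j,$$
and let $\tilde{\mathfrak q}=\sum_jw_j(|X_j|^2-\epsilon^2)$. The conditional mean $w_j\mu_j-1$ of $G_j$ makes the linear term in (2.4) nonpositive in expectation. Hence $\mathbf E\Phi(S_n)\le Crn\sigma^4$.

The sequence $y_j=|\theta_j|^2$ satisfies $|y|_1\le b^2$, by Young's convolution inequality. Write
$$\tilde{\mathfrak q}-\|\theta\|^2=\sum_jw_j(|X_j|^2-\epsilon^2-\mu_jy_j)-\sum_jw_j(|Y_j|^2-\sigma^2-\mu_j)y_j+\langle S_n,y\rangle.$$
The two sums are martingales, with standard deviations at most $C\sqrt n(\epsilon^2+\epsilon b)$ and $C\sqrt n\,\sigma^2b^2$. The last term has modulus at most $2b^2|S_n|_r$. ∎

## Appendix B. Proofs for Section 4

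### B.1. General tools

*Peaks.* Fix a smooth $g\ge0$, supported in $[-1,1]$, with $\sum_{k\in\mathbb Z}g(x+k)^2=1$. On the band $I=\{j:|j-N|<m\}$ define
$$g^x_j=m^{-1/2}g\Big(\frac{j-N}m\Big)e^{-2\pi ijx}.$$
Summing over residue classes modulo $m$ shows that the $g^{k/m}$, $0\le k<m$, are orthonormal.

Only boundedly many dyadic blocks of $g^x$ are nonzero. By Poisson summation, the corresponding functions of $y$ are bounded by $C_k\sqrt N(1+N\operatorname{dist}(y,x))^{-k}$ for every $k$, with distance taken on the circle. Consequently,
$$\|\beta\|_{\ell^p}\le cN^{-s^*}\quad\Longrightarrow\quad\sum_k\beta_kg^{x_k}\in\Theta, \tag{B.1}$$
provided the $x_k$ are distinct points of the grid $\{k/m\}$, or are at most three arbitrary points.

Outside $I$ we always take $\theta_j=0$ and $\lambda_j=j^{-a}$. On $I$ we multiply the observations by $N^a$.

*Random phases.* Let $\Omega$ be uniform on the unit circle and let $Z=x\Omega+\xi$, with $x\ge0$. Let $\Omega'$ be a conditionally independent copy of $\Omega$ given $Z$. Then
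$$\varrho(x):=\mathbf E\,\Omega\bar\Omega'=\mathbf E\big|\mathbf E[\Omega\mid Z]\big|^2\le1\wedge2x^2. \tag{B.2}$$
Indeed, the conditional law of $\Omega$ is von Mises with concentration $2x|Z|$, so its mean has modulus at most $x|Z|$. Below, the $\Omega_j$ are independent uniform phases.

### B.2. Proof of Proposition 4.1

Under both hypotheses take $\lambda_j=N^{-a}\Omega_j$ on $I$. Choose $M$ disjoint groups of $\lfloor m/M\rfloor$ grid points, and draw one point $x_k$ uniformly from each. With independent random signs $\varepsilon_k$, put
$$\theta=xM^{-1/2}\sum_{k=1}^M\varepsilon_kg^{x_k}.$$
Then $\|\theta\|=x$, and $\theta\in\Theta$ by (B.1). Averaging over the signs gives $\mathbf E\sum_j|\theta_j|^4\le6x^4/m$. Condition the prior on the event $\sum_j|\theta_j|^4\le6x^4/(\delta'm)$, which has probability at least $1-\delta'$.

The law of $Y$ is the same under both hypotheses. For two draws $\theta,\theta'$ from the prior,
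$$1+\chi^2=\mathbf E\prod_{j\in I}\mathbf E\big[\exp\{2\operatorname{Re}(\Omega_j\bar\Omega_j'\theta_j\bar\theta_j')/\epsilon_N^2\}\,\big|\,\theta,\theta'\big],$$
where $\Omega_j,\Omega_j'$ are conditionally independent given $Y_j$. Put $\varrho=\varrho(1/\sigma_N)\le3/(1+\sigma_N^2)$. By Hoeffding's lemma, the product is at most
$$\exp\Big\{\frac{2\varrho\operatorname{Re}\langle\theta,\theta'\rangle}{\epsilon_N^2}+\frac2{\epsilon_N^4}\sum_j|\theta_j|^2|\theta_j'|^2\Big\}.$$
Bound the second term by Cauchy–Schwarz, and then remove the conditioning. With $z=2\varrho x^2/(M\epsilon_N^2)$, orthonormality gives
$$1+\chi^2\le(1-\delta')^{-2}\exp\Big(\frac{12x^4}{\delta'm\epsilon_N^4}\Big)\Big(1+\frac{\cosh z-1}{\lfloor m/M\rfloor}\Big)^M.$$
By assumption, $z\le c'\log(1+m/M^2)$ with $c'\le Cc(\delta)$. For $c'\le1$ this gives $\cosh z-1\le c'm/M^2$, so the last factor is at most $e^{2c'}$. Choose first $\delta'$ and then $c(\delta)$ small enough that $\chi^2\le\delta^2$. The total variation distance is then at most $\delta$.

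If $Y$ is discarded, the same computation applies with $\varrho=0$. ∎

### B.3. Proof of Proposition 4.2

*The priors.* Let $U_1,\dots,U_4$ be independent and uniform on $[0,2\pi]$. Put
$$u_j=c_\gamma e^{i(U_1+jU_2)}\{1+\gamma\cos(U_3+jU_4)\},\qquad c_\gamma^2=\mathbf E(1+\gamma\cos U_3)^{-2}\ge1.$$
The $u_j$ are pairwise independent, have uniform phases, and satisfy $\mathbf E|u_j|^{-2}=1$. The two priors correspond to $\gamma=0$ and $\gamma=\gamma_0$, where $\gamma_0>0$ is so small that $d^{-1/2}\le|u_j|\le d^{1/2}$. With $A=cN^{-s^*}$, set
$$\theta_j=Ag_j^0u_j,\qquad\lambda_j=N^{-a}\Omega_j/u_j,\qquad j\in I.$$
Then $\lambda\in\mathcal E$. The signal is a combination of at most three peaks, so $\theta\in\Theta$ by (B.1).

For $\gamma=0$ we have $\mathfrak q(\theta)=A^2$. For $\gamma=\gamma_0$, the mean of $\mathfrak q(\theta)$ is at least $A^2(1+\gamma_0^2/2)$, and its variance is $O(A^4/N)$ by pairwise independence. By the method of two fuzzy hypotheses [T09, Section 2.7.4], it suffices to show that both mixtures approach a common law in total variation as $N\to\infty$.

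*One coordinate.* Put $\varsigma=\sigma_N^{-2}$ and $z_j=1/u_j$. The law of $X_j$ does not depend on $u_j$. The rescaled $Y_j$ equals $\sqrt\varsigma\,\Omega_jz_j+\eta_j$. Let $Q_j$ be the product of the law of $X_j$ and the centred complex Gaussian law of variance $1+\varsigma$. Let $P_{j,z}$ be the joint law given $z_j=z$, and define
$$K_j(z,z')=\int\frac{dP_{j,z}}{dQ_j}\frac{dP_{j,z'}}{dQ_j}\,dQ_j-1.$$

Write $\varrho_j=\varrho(Ag_j^0/\epsilon_N)$. By (B.2), either alternative in the assumption gives
$$N(\varsigma^2+\varsigma\varrho_j)\le C\Lambda/K^2. \tag{B.3}$$
To check this, note that $N\varsigma=\Lambda/\rho_2^2$, $N\varsigma^2=\Lambda/\rho_5^2$ and $\varsigma N^{-2s^*}/\epsilon_N^2=\Lambda/\rho_3^2$.

Let $\Omega_j,\Omega_j'$ be conditionally independent given $X_j$, and put $W=\Omega_j\bar\Omega_j'z\bar z'$. Gaussian integration gives
$$1+K_j(z,z')=\frac{(1+\varsigma)^2}{1+2\varsigma}\,\mathbf E\exp\Big\{2\varsigma\operatorname{Re}W-\frac{\varsigma^2}{1+2\varsigma}\big(|z|^2+|z'|^2+2\operatorname{Re}W\big)\Big\}.$$
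Since $z,z'$ are bounded, expanding in $\varsigma$ yields
$$K_j(z,z')=2\varsigma\varrho_j\operatorname{Re}(z\bar z')+\varsigma^2\big\{(1-|z|^2)(1-|z'|^2)+\mathbf E\operatorname{Re}(W^2-2W)\big\}+O(\varsigma^3).$$
Thus $|K_j|\le C(\varsigma\varrho_j+\varsigma^2)$. Under either prior, $\mathbf Ez_j=\mathbf Ez_j^2=0$ and $\mathbf E|z_j|^2=1$. Hence $\mathbf EK_j(z_j,z_j')=O(\varsigma^3)$ for two independent draws from that prior.

*All coordinates.* Put $Z=\sum_{j\in I}K_j(z_j,z_j')$. Its terms are pairwise independent. For $K$ large, (B.3) gives
$$|Z|\le\tfrac14\log N,\qquad|\mathbf EZ|\le C\Lambda^{3/2}N^{-1/2},\qquad\operatorname{Var}Z\le C\Lambda^2/N.$$
The $\chi^2$-divergence of either mixture from $\bigotimes_jQ_j$ is therefore
$$\mathbf E\prod_j(1+K_j)-1\le\mathbf Ee^Z-1\le\mathbf EZ+N^{1/4}\mathbf EZ^2.$$
This tends to zero as $N\to\infty$, uniformly in the noise levels allowed by the assumption. ∎

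## Appendix C. Proof of Theorem 5.1

Put $R=N^{-s^*}$ and $M_0=(R^2/(\tau_N^2\ell_N))^{p/2}$. The third term in $E_N$ equals
$$R^2M_0^{-2\kappa}=M_0\tau_N^2\ell_N,\qquad\text{and}\qquad\log(2+N/M_0^2)\asymp\ell_N. \tag{C.1}$$

### C.1. Lower bound

Apply Proposition 4.1 with $M=\lfloor1\vee(M_0\wedge\sqrt m)\rfloor$. By (C.1), the first two terms of its minimum are at least $E_N$. The third is at least $cE_N$ in each of the following cases.

- If $1\le M_0\le\sqrt m$, this follows from (C.1).
- If $M_0>\sqrt m$, it follows from $M\tau_N^2\gtrsim\epsilon_N^2\sqrt N$.
- If $M_0<1$, then $R^2<\tau_N^2\ell_N$. Either $\tau_N\ge R$ or $\ell_N\le\log(2+N)$, so $R^2\lesssim\tau_N^2\log(2+N)$.

Maximising over $N$ proves the lower bound.

### C.2. A test for sparse means

**Lemma C.1.** *Let $U=y+\epsilon\xi\in\mathbb C^n$, $1\le M\le n$, $\ell=\log(2+n/M^2)$ and $0<\alpha\le\delta<1$. Reject $y=0$ if*
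$$\sum_k(|U_k|^2/\epsilon^2-\ell)_+>ne^{-\ell}+M\sqrt{2/\alpha}.$$
*This test has level $\alpha$. Its power is at least $1-\delta$ if $\|y_J\|^2\ge C(\delta)\alpha^{-1}\epsilon^2M\ell$ for some set $J$ of $M$ coordinates.*

*Proof.* Under the null, each summand has mean $e^{-\ell}$ and second moment $2e^{-\ell}$, and $ne^{-\ell}\le M^2$. Chebyshev's inequality gives the level.

Under the alternative, the summands outside $J$ are independent and stochastically larger than under the null. With probability at least $1-\delta/2$, their sum is at least $(n-M)e^{-\ell}-2M/\sqrt\delta$. The sum over $J$ is at least $\|y_J\|^2/(2\epsilon^2)-\|\xi_J\|^2-M\ell$, and $\|\xi_J\|^2\le2M/\delta$ with probability at least $1-\delta/2$. ∎

### C.3. One block

We construct a test of level $2\alpha$ in (2.3) whose power is at least $1-2\delta$ whenever
$$\|\theta\|^2\ge KE_N/\alpha, \tag{C.2}$$
where $K=K(\delta)$ is large and $\alpha\le\delta$.

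If $E_N=R^2$, no block of an element of $\Theta$ satisfies (C.2), and we never reject. If $E_N=\epsilon_N^2\sqrt N$, apply Chebyshev's inequality to $\sum_j(|X_j|^2-\epsilon^2)$. This statistic has mean $\sum_j\mu_j|\theta_j|^2$ and variance $n\epsilon^4+2\epsilon^2\sum_j\mu_j|\theta_j|^2$.

In the remaining case, (C.1) gives $1<M_0\le\sqrt N/\log2$. Take $M=\lceil M_0\rceil\le n$. Rotate the data by the observed phases:
$$U_j=X_j\bar Y_j/|Y_j|=y_j+\epsilon\xi_j',\qquad y_j=\theta_j\lambda_j\bar Y_j/|Y_j|.$$
The noise $\xi'$ is standard and independent of $Y$. We have
$$\mathbf Ey_j=|\lambda_j|\,\Gamma(|\lambda_j|/\sigma)\,\theta_j,\qquad\Gamma(x)=\mathbf E\frac{\operatorname{Re}(x+\eta)}{|x+\eta|}.$$
The function $\Gamma$ is continuous and positive on $(0,\infty)$, tends to $1$ at infinity, and satisfies $\Gamma(0)=0$ and $\Gamma'(0)=\mathbf E|\eta|$. Hence $\mathbf Ey_j$ is $\theta_j$ times a positive factor of order $\bar c=1/(1+\sigma)$.

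Let $F$ be the unitary discrete Fourier transform. Apply Lemma C.1 to $FU$ with this $M$, and to $U$ with $M=1$. Reject if either test does.

By (2.1), $\|F\theta\|_{\ell^p}\le CR$. Let $J$ index the $M$ largest entries of $F\theta$, and let $\theta^J$ be obtained by keeping only these entries. Then $\|\theta-\theta^J\|^2\le CR^2M^{-2\kappa}\le CE_N$. Under (C.2), with $K$ large, it follows that
$$\operatorname{Re}\langle\mathbf Ey,\theta^J\rangle\ge c\bar c\|\theta\|^2,\qquad\operatorname{Var}\langle y,\theta^J\rangle\le D\max_j|\theta_j|^2\,\|\theta\|^2.$$
Also, by (C.1),
$$\bar c^2\|\theta\|^2\ge cK\alpha^{-1}\epsilon^2M\log(2+n/M^2)\ge c'K\alpha^{-1}\epsilon^2\log(2+n).$$

Suppose that $\max_j|\theta_j|^2\le c_2\delta\bar c^2\|\theta\|^2$, for a small constant $c_2$. Chebyshev's inequality gives $\|(Fy)_J\|\ge c\bar c\|\theta\|/2$ with probability at least $1-\delta$, and on this event the first test has the required power. Otherwise $\max_j|y_j|^2\ge c_2\delta\bar c^2\|\theta\|^2/D$, and the second test has the required power.

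### C.4. Combining the blocks

We claim that $\Sigma:=\sum_N\sqrt{E_N}\lesssim\varphi_{\epsilon,\sigma}$. Partition the levels according to which term attains $E_N$, and split the third case according to whether $\sigma_N\le1$. On each of the four sets, $E_N$ is comparable to a multiple of $N^\beta$ or of $N^\beta\ell_N^{1-p/2}$, where
$$\beta\in\{-2s^*,\ 2a+1/2,\ p(2\kappa a-s^*),\ p(4\kappa a-s^*)\}.$$
None of these exponents vanishes, and $\ell_{N'}\le\ell_N(1+C|\log(N'/N)|)$. Each of the four sums is therefore at most a constant times its largest term, which proves the claim.

Run the block tests with $\alpha_N=\delta\sqrt{E_N}/\Sigma$, and reject if any of them rejects. The overall level is at most $2\delta$. If
$$\|\theta\|^2\ge K\Sigma^2/\delta=\sum_NKE_N/\alpha_N,$$
then some block satisfies (C.2), so the power is at least $1-2\delta$. Replacing $\delta$ by $\delta/4$ proves the upper bound.

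Finally, let $s^*<2\kappa a$. Distinguishing $\tau_N\le R$ from $\tau_N>R$, we see that
$$E_N\lesssim\min\{R^2,\ R^p(\tau_N^2\Lambda)^{1-p/2}\}.$$
The second term increases with $N$, so $\varphi_{\epsilon,\sigma}^2\lesssim\psi_1\vee\psi_3$. The first two terms of $E_N$ give $\varphi_{\epsilon,\sigma}^2\lesssim\psi_4$. Conversely, Proposition 4.1 with $M=1$ bounds the squared separation rate below by $c\{\psi_1\vee(\psi_3\wedge\psi_4)\}$, as in the proof of Theorem 4.3. ∎
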